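# Convexity and complexity of electoral systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a fixed number of parties which choose positions from a common finite menu and maximize their expected scores under a positional voting rule. Each rule defines a polynomial on the unit interval. If this polynomial is convex, then the symmetric mixed equilibria minimize a convex potential and can be approximated in polynomial time. This direction is essentially known. We prove the converse for every rule with rational scores. If the polynomial is not convex, then some electorates admit no convex potential, and finding any Nash equilibrium with inverse-polynomial accuracy is PPAD-complete. This holds for voters who rank the parties by Euclidean distance, breaking ties at random, when the dimension is a part of the input. If each party has its own menu, then the problem is PPAD-complete for all rules except the Borda count.

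**Keywords:** Electoral models, scoring rules, spatial competition, convex potential, PPAD-completeness.

## 1 Introduction

**Motivation.** Nesterov [18] proposed to regard elections as a clustering algorithm, and to explain their stability by a convex potential. In his model, a party minimizes the expected distance to its supporters plus a penalty for leaving its core values. When the penalty is strong enough, the potential is convex and the equilibrium can be found in polynomial time.

The parties of [18] do not compete: all of them decrease the same function. In the classical Hotelling–Downs model, each party maximizes its own result at the expense of the others, and this result depends on the voting rule. Two questions arise. Which rules admit a convex potential when the parties compete? And can a system be tractable without one?

We answer both questions for all *scoring rules*. Under such a rule, a voter ranks the $K$ parties and gives $s_r$ points to the party in place $r$. Define

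$$\psi(t)=\sum_{r=1}^K s_r\binom{K-1}{r-1}(1-t)^{r-1}t^{K-r},\qquad t\in[0,1]. \tag{1.1}$$

Our main result (Theorems 2 and 4) is the following dichotomy. The number $K$ and the rational scores are fixed. The voters, the finite menu of positions and the dimension form the input.

- If $\psi$ is convex, then the symmetric equilibria of any electorate are the minimizers of an explicit convex function. An $\epsilon$-equilibrium can be found in time polynomial in the input size and $\ln\frac1\epsilon$.
- If $\psi$ is not convex, then for some electorates no convex function has this property. Finding an $\epsilon$-equilibrium, symmetric or not, is PPAD-complete for inverse-polynomial $\epsilon$.

Thus, unless all problems in PPAD are polynomially solvable, a scoring rule is tractable exactly when it admits a convex potential. For any other rule, no polynomial-time process of polls and adjustments brings every electorate to such an equilibrium. Plurality and the Borda count are in the first class. The rules in which a voter approves a fixed number $k$ of parties, $2\le k<K$, are in the second. For five parties, the scores $(20,10,10,0,0)$ are easy, while $(19,10,10,0,0)$ are hard.

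Spatial competition under scoring rules was studied by Cox [9] and later authors (e.g. [2]), mainly for pure strategies on a line. Polynomial (1.1) appears in Myerson's model of campaign promises [16]. Pure equilibria often fail to exist, which motivated the study of mixed ones [19, 22]. The complexity results of [1, 12] concern pure equilibria.

We claim no novelty for the convex formulation in the first item. For plurality, the symmetric equilibria are the stable $k$-lotteries of [5] with $k=K-1$ (see also [3, 8]). They are known to solve a convex problem, and the same argument is used for more general functions in [4, 21]. Our contribution is the second item. We know of no earlier hardness result for mixed equilibria of these games.

There are three obstacles to proving it. First, a non-convex rule may be able to produce only the interactions which reward agreement, and agreement tends to create trivial equilibria. Second, $\psi$ may be non-convex only on a tiny interval, which is visible only when the ranking of the parties is sufficiently random. Third, our voters are deterministic up to ties, so this randomness has to be present in every equilibrium, including the asymmetric ones.

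**Contents.** Section 2 removes the first obstacle: pairwise games remain hard when the symmetric part of the payoff matrix is positive semidefinite. Section 3 defines the electoral model, and Section 4 characterizes the rules having a convex potential. In Section 5 we show that a long Condorcet cycle separates the parties under every scoring rule. Section 6 combines these tools into the main theorem. Section 7 treats parties restricted by core values.

**Notation and generalities.** Coordinates of vectors are written as superscripts, $e_a$ is a coordinate vector, and $\Delta(\mathcal A)$ is the simplex of distributions on a finite set $\mathcal A$. A profile $(x_1,\dots,x_K)$ of independent mixed strategies is an *$\epsilon$-equilibrium* if no player can gain more than $\epsilon$ in expectation by deviating. It is *symmetric* if all $x_k$ coincide. Constants in $O(\cdot)$ and the degrees of polynomial bounds may depend on the voting rule.

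For games in normal form with a fixed number of players, finding an $\epsilon$-equilibrium belongs to the class PPAD (see [10]). We use two known hardness results.

**(H1)** (Rubinstein [20]) There is a rational $\gamma\in(0,1]$ for which the following problem is PPAD-hard. Given an affine map $f:[0,1]^n\to[-1,1]^n$, find $z\in[0,1]^n$ such that

$$(t-z^{(i)})f_i(z)\le\gamma,\qquad t\in\{0,1\},\quad i=1,\dots,n. \tag{1.2}$$

This is the approximate equilibrium problem for polymatrix games with two actions, where $f_i$ is the difference between the payoffs of the two actions of player $i$.

**(H2)** (Chen, Deng and Teng [7]) Finding a $\frac1n$-equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard.

## 2 Pairwise games with semidefinite interaction

Let $K\ge2$ and $R\in\mathbb R^{\mathcal A\times\mathcal A}$. In the game $\Gamma(R)$, each of $K$ players chooses $a_k\in\mathcal A$ and receives

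$$U_k(a_1,\dots,a_K)=\frac1{K-1}\sum_{l\ne k}R(a_k,a_l).$$

For mixed strategies this payoff is $\langle x_k,Ry_k\rangle$, where $y_k=\frac1{K-1}\sum_{l\ne k}x_l$.

We say that $R$ is given in *split form* with sign $\chi\in\{-1,1\}$ if

$$R=\chi\sum_\ell\lambda_\ell\, d_\ell d_\ell^T+S,\qquad \lambda_\ell\ge0,\quad\|d_\ell\|_\infty\le1,\quad S^T=-S, \tag{2.1}$$

with rational data. The *weight* of this form is $W=1+\sum_\ell\lambda_\ell+\sum_{a,a'}|S(a,a')|$.

**Theorem 1** *Finding a $\delta$-equilibrium of $\Gamma(R)$ is PPAD-hard, even if $R$ is given in split form with $\chi=1$, and $W$ and $1/\delta$ are bounded by a polynomial in $|\mathcal A|$.*

In the construction, the players are strongly attracted to each other but indifferent to the meeting point. A weak drift along $f$ then selects this point. The coordinates are kept equally likely by a zero-sum game with high stakes, a device taken from [7, 10].

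**Proof:**
Let $f(z)=Az+b$ be an instance of (H1). Adding dummy coordinates, we make $n\ge3$ odd. Since $|f_i|\le1$ on the cube, we have $|b^{(i)}|\le1$ and $\sum_j|A_{ij}|\le2$. Put

$$\eta=\frac{\gamma}{n+1},\qquad \zeta=\frac{\eta\gamma}{20},\qquad q=\Big\lceil\frac1\zeta\Big\rceil,\qquad L=\frac{10n^3K^2}{\zeta},\qquad \delta=\frac{\zeta^2}{2n}.$$

The actions are the pairs $(i,t)$, where $i\in\mathbb Z_n$ is a *block* and $t\in\{0,\frac1q,\dots,1\}$. Let $P$ be the skew-symmetric matrix with $(P\nu)^{(i)}=\nu^{(i+1)}-\nu^{(i-1)}$, and let $\theta(i,t)=\eta b^{(i)}t-\frac12t^2$. Define

$$R\big((i,t),(j,t')\big)=LP_{ij}+n\,tt'\,(I+\eta A)_{ij}+\theta(i,t)-\theta(j,t'). \tag{2.2}$$

The symmetric part of $R$ has entries $n\,tt'H_{ij}$, where $H=I+\frac\eta2(A+A^T)$. Since $\eta(n+1)\le1$, the matrix $H$ is diagonally dominant with nonnegative diagonal. Hence it is a nonnegative combination of the matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$. This gives a split form of polynomial weight with $\chi=1$.

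Fix a $\delta$-equilibrium. For $y\in\Delta(\mathcal A)$, let $\nu(y)\in\mathbb R^n$ be the vector of block masses, and let $Z^{(i)}(y)=n\sum_t t\,y^{(i,t)}$.

*1. The blocks are almost equally likely.* The terms of (2.2) other than $LP_{ij}$ add up to at most $2n$ in absolute value. Therefore

$$\max_i\,(P\nu(y_k))^{(i)}\le\langle\nu(x_k),P\nu(y_k)\rangle+\frac{5n}L .$$

The left-hand sides are nonnegative, and the scalar products sum to zero over $k$. So each left-hand side is at most $5nK/L$. Since $n$ is odd, any block is reached from any other one in fewer than $n$ steps of length two. Thus $|\nu^{(i)}(y_k)-\frac1n|\le5n^2K/L$. From $x_k=\sum_ly_l-(K-1)y_k$ we obtain

$$|n\,\nu^{(i)}(x_k)-1|\le\zeta. \tag{2.3}$$

*2. Each player follows the others.* Let $z_k^{(i)}$ be the conditional mean of $t$ in block $i$ under $x_k$. Put $\bar z_k=\frac1{K-1}\sum_{l\ne k}z_l$. By (2.3), $\|Z(y_k)-\bar z_k\|_\infty\le\zeta$. Inside block $i$, the payoff of player $k$ is a constant minus $\frac12(t-c)^2$, where

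$$c=Z^{(i)}(y_k)+\eta f_i(Z(y_k)),\qquad |c-\bar z_k^{(i)}-\eta f_i(\bar z_k)|\le3\zeta .$$

Denote by $[c]$ the projection of $c$ onto $[0,1]$. For every $t\in[0,1]$ we have $(t-c)^2\ge(t-[c])^2+([c]-c)^2$. For the best grid point, $(t-c)^2\le\zeta^2+([c]-c)^2$. The player can move the whole mass of block $i$, which is at least $\frac1{2n}$, to this point. Hence the conditional mean of $(t-[c])^2$ is at most $\zeta^2+4n\delta\le4\zeta^2$. Consequently,

$$\Big|z_k^{(i)}-\big[\bar z_k^{(i)}+\eta f_i(\bar z_k)\big]\Big|\le5\zeta. \tag{2.4}$$

*3. The average solves (1.2).* Let $z=\frac1K\sum_kz_k$. By (2.4), $\|z_k-\bar z_k\|_\infty\le\eta+5\zeta\le2\eta$. So $\|z-\bar z_k\|_\infty\le\eta$.

Assume that $(1-z^{(i)})f_i(z)>\gamma$. Then both factors exceed $\gamma$. Since $\eta\le\gamma/4$, for all $k$ we have $f_i(\bar z_k)\ge\gamma/2$, and the projection in (2.4) is inactive. Thus

$$z_k^{(i)}\ge\bar z_k^{(i)}+\tfrac12\eta\gamma-5\zeta>\bar z_k^{(i)},\qquad k=1,\dots,K.$$

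This contradicts the identity $\sum_kz_k=\sum_k\bar z_k$. The case $-z^{(i)}f_i(z)>\gamma$ is symmetric. $\square$

## 3 Electoral model

A *scoring rule* for $K\ge2$ parties is a nonconstant nonincreasing sequence of rational numbers. An increasing affine change of scores only rescales the accuracy, so we assume that

$$1=s_1\ge s_2\ge\dots\ge s_K=0.$$

Denote $\bar s=\frac1K\sum_rs_r$. An *electorate* consists of a menu $\mathcal A\subset\mathbb R^m$ of $M$ positions, and of voters $v_1,\dots,v_N\in\mathbb R^m$ with weights $w_i\ge0$ summing to one. All data are rational.

**Assumption 1** *Party $k$ chooses a position $a_k\in\mathcal A$. Voter $i$ ranks the parties by increasing distance $\|v_i-a_k\|_2$, breaking ties uniformly at random. Each party maximizes its expected weighted score $\pi_k(a_1,\dots,a_K)\in[0,1]$.*

Any family of weak orders on a finite set can be represented in this way. Identify position $a$ with $e_a\in\mathbb R^M$, and let $v^{(a)}\in\{1,\dots,M\}$ be the utility of $a$ for voter $v$. Then $\|v-e_a\|_2^2=\|v\|_2^2+1-2v^{(a)}$. Therefore we will describe voters just by their orders or utilities.

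Suppose that, independently for each rival $l$, a party is ranked above this rival with probability $t_l$. Its expected score is a symmetric multilinear polynomial $\Psi(t_1,\dots,t_{K-1})$, and $\Psi(t,\dots,t)=\psi(t)$. The derivative $\psi'$ is a Bernstein polynomial with coefficients $(K-1)(s_r-s_{r+1})$. Hence

$$0<\psi'(t)\le K-1,\qquad t\in(0,1). \tag{3.1}$$

**Definition 1** *A scoring rule is called convex if $\psi$ is convex on $[0,1]$.*

**Example 1** For $K\ge3$, the polynomial $\psi''$ is a positive multiple of

$$\sum_{r=1}^{K-2}(s_r-2s_{r+1}+s_{r+2})\binom{K-3}{r-1}(1-t)^{r-1}t^{K-2-r}. \tag{3.2}$$

- Convex sequences of scores give convex rules. This covers plurality $(1,0,\dots,0)$ and the Borda count, whose scores are equally spaced.
- If $s_1=s_2$, then $\psi'(1)=0$, and the rule is not convex in view of (3.1).
- The rule $(1,c,\dots,c,0)$ combines a vote for one party with a vote against another. For $K\ge4$ it is not convex for any $c>0$, since $\psi''(0)<0$.
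- For the unnormalized scores $(20,10,10,0,0)$, the sum (3.2) equals $10(2t-1)^2$. So this rule is convex, although its sequence of scores is not. For $(19,10,10,0,0)$ the sum is negative at $t=\frac12$.

## 4 Convex electoral systems

Let all rivals of a party use the same strategy $y\in\Delta(\mathcal A)$. Denote by $B_{ia}(y)$ the mass of the positions which voter $i$ finds worse than $a$, and by $E_{ia}(y)$ the mass of the positions tied with $a$, including $a$ itself. Ties can be broken by independent uniform numbers from $[0,1]$. Hence position $a$ earns

$$u_a(y)=\sum_{i=1}^Nw_i\int_0^1\psi\big(B_{ia}(y)+tE_{ia}(y)\big)\,dt. \tag{4.1}$$

If all $K$ parties use $y$, they share the total score equally, so that $\sum_ay^{(a)}u_a(y)=\bar s$. Define the potential

$$\Phi(y)=\max_{a\in\mathcal A}u_a(y)\ \ge\ \bar s.$$

Then $(y,\dots,y)$ is an $\epsilon$-equilibrium if and only if $\Phi(y)\le\bar s+\epsilon$. A finite symmetric game has a symmetric equilibrium [17]. Thus $\min\Phi=\bar s$, and the symmetric equilibria are exactly the minimizers of $\Phi$.

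**Theorem 2** *The following statements are equivalent.*

*(a) The rule is convex.*

*(b) For every electorate, $\Phi$ is convex on $\Delta(\mathcal A)$.*

*(c) For every electorate, the set of symmetric equilibria is convex.*

**Proof:**
The argument of $\psi$ in (4.1) is linear in $y$. So (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails. Choose rational $0<t_0<t_1<1$ with $\psi''<0$ on $[t_0,t_1]$. Take four positions and two voters of equal weight, with the orders

$$c_+\succ a\succ a'\succ c_-\qquad\text{and}\qquad c_+\succ a'\succ a\succ c_-.$$

Let $y$ put the masses $t_0$, $t_1-t_0$ and $1-t_1$ on $c_-$, $a$ and $c_+$. By strict concavity,

$$u_a(y)=\frac1{t_1-t_0}\int_{t_0}^{t_1}\psi(t)\,dt>\frac{\psi(t_0)+\psi(t_1)}2=u_{a'}(y).$$

For each of the groups $\{a,a'\}$, $\{c_+\}$ and $\{c_-\}$, consider a voter who prefers this group to the rest and is otherwise indifferent. At $y$, this voter gives the same payoff to all positions outside the group, and by (3.1) a larger common payoff to those inside. Adding such voters with suitable rational weights and normalizing, we get

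$$u_a(y)=u_{c_+}(y)=u_{c_-}(y)>u_{a'}(y).$$

So $y$ is a symmetric equilibrium. The same is true for the strategy $y'$ obtained by exchanging $a$ and $a'$. Points of the open segment $(y,y')$ which are close to $y$ put positive mass on the suboptimal position $a'$. Hence they are not equilibria, and (c) fails. $\square$

The minimizers of a convex function form a convex set. Thus, for a non-convex rule, no other choice of potential can help. Also, a process which leaves every equilibrium at rest cannot have a unique limit on this electorate, so it is not stable in the sense of [18].

## 5 Dispersion in the cyclic electorate

The results of this section hold for every scoring rule. Fix $r\in\{1,\dots,K-1\}$ such that $\Delta_s=s_r-s_{r+1}>0$.

In the *cyclic game* of order $p$, the positions are the *labels* $j\in\mathbb Z_p$. There are $p$ voters $c\in\mathbb Z_p$ of equal weight. Voter $c$ assigns to label $j$ the utility $(j-c)\bmod p\in\{0,\dots,p-1\}$. Our goal is to show that, in any approximate equilibrium, two parties rarely choose the same label.

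Represent party $k$ by the point $\xi_k=j_k/p$ of the circle $\mathbb R/\mathbb Z$. Expected payoffs do not change if all voters break ties by one common random order of the parties. Using this order, list the parties as $(1),\dots,(K)$ by decreasing labels, with indices taken modulo $K$. Let $g_i$ be the length of the *gap* from party $(i)$ forward to party $(i-1)$. The gaps sum to one. The voters located in gap $i$ have total weight $g_i$, and their ranking is

$$(i)\succ(i+1)\succ\dots\succ(i-1).$$

For these voters, the parties in places $r$ and $r+1$ are separated by the gap $g_{i+r}$.

**Lemma 1** *In any $\epsilon$-equilibrium of the cyclic game, for $\max\{\frac1p,\epsilon\}\le\alpha<\frac12$ and $\alpha'>0$ we have*

$$\Pr\{\exists i:\ g_i\ge\alpha',\ g_{i+r}<\alpha\}\le\frac{5K}{\Delta_s}\cdot\frac\alpha{\alpha'}. \tag{5.1}$$

**Proof:**
Let party $k$ add $h=\lceil\alpha p\rceil\le2\alpha p$ to its random label. The party passes over voters of total weight $h/p$. For all other voters its utility increases.

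Let $i$ be the index with $(i+r)=k$. If $g_{i+r}<\alpha$, then for every voter in gap $i$ who is not passed over, the party moves from place $r+1$ to place $r$ or better. So its gain is at least $\Delta_s\,g_i\mathbf 1\{g_{i+r}<\alpha\}-2h/p$. Taking expectations and summing over $k$, we get

$$\Delta_s\,\mathbf E\sum_ig_i\mathbf 1\{g_{i+r}<\alpha\}\le K(4\alpha+\epsilon)\le5K\alpha.$$

It remains to apply Markov's inequality. $\square$

Small shifts alone are not sufficient. For example, under the rule $(1,1,0,0)$ they do not disturb two pairs of parties placed at opposite points. The next lemma uses long jumps as well.

**Lemma 2** *Consider a sequence of $\epsilon_n$-equilibria of cyclic games of orders $p_n$, where $\epsilon_n\to0$ and $p_n\to\infty$. Suppose that the distribution of the point of each party $k$ converges weakly to a measure $\mu_k$. Then no two of the measures $\mu_k$ have a common atom.*

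**Proof:**
Passing to a subsequence, we assume that the payoff of each party $k$ has a limit $\pi_k^*$. Let $\xi_k\sim\mu_k$ be independent. In this proof, $g_i$ denotes the gaps of this limiting configuration. Call a point *shared* if it is an atom of at least two measures. Call a party *fixed* if its measure is concentrated at a single shared point.

*1. The number of occupied points is constant.* Up to a cyclic shift, the sequence of gaps depends continuously on the configuration. Hence the event $\{\exists i:g_i>\alpha',\,g_{i+r}<\alpha\}$ is open, and the bound (5.1) for its probability passes to the limit. Letting $\alpha\to0$ and then $\alpha'\to0$, we see that almost surely $g_{i+r}=0$ implies $g_i=0$. Since $\mathbb Z_K$ is finite, almost surely

$$g_i=0\iff g_{i-r}=0,\qquad i\in\mathbb Z_K. \tag{5.2}$$

Let $D$ be the number of distinct points among $\xi_1,\dots,\xi_K$. It equals the number of positive gaps. By (5.2), it is a multiple of the order of $r$ in $\mathbb Z_K$, and this order is at least two. Resampling one party changes $D$ by at most one, so almost surely it does not change $D$. Resampling the parties one by one, we conclude that $D$ is almost surely constant.

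*2. Every shared point carries a fixed party.* Let $z$ be an atom of $\mu_k$ and $\mu_l$, $k\ne l$, and assume that no measure is concentrated at $z$. Draw the configuration conditioned on $z$ being empty. Form three more configurations by moving party $k$, party $l$, or both to $z$.

All four distributions are absolutely continuous with respect to $\mu_1\otimes\dots\otimes\mu_K$. So almost surely they have the same value of $D$. The first two moves show that each of $k$ and $l$ was alone at its point. Then the third move empties two points and occupies one, a contradiction.

*3. There are no fixed parties.* Otherwise, let $k$ be a fixed party with the largest value $\pi_k^*$, and let $z$ be its point. With positive probability, at least two parties stand at $z$. Let $(i)$ be the first of them, so that $g_i>0$ and $g_{i+1}=0$. By (5.2), $g_{i-r}>0$ and $g_{i-r+1}=0$.

Thus the point of party $(i-r)$ is also occupied by at least two parties, and all of its occupants are among $(i-r),\dots,(i-1)$. By independence, a point with two occupants is almost surely shared. By Step 2, it carries a fixed party.

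Let a voter $c$ be drawn uniformly from the circle. Considering the voters in gap $i-r$, we find a fixed party $l$ for which the following event $\mathcal E$ has positive probability: *voter $c$ strictly prefers exactly $r$ parties to the point $z$, and $l$ is one of them.*

In the $n$th game, let party $l$ deviate to the label nearest to $p_n(z+\alpha)$, where $\alpha>0$ is small. By Skorokhod's representation, we may assume that the points of the parties and of the voter converge almost surely. Almost surely $c$ differs from all $\xi_1,\dots,\xi_K$.

Suppose that $c\notin[z,z+\alpha]$, and let $T$ be the set of parties which $c$ strictly prefers to $z$ in the limit. For large $n$, all parties of $T$ are ranked above $k$ before the deviation. After the deviation, only parties of $T\setminus\{l\}$ can be ranked above $l$. Hence the new score of $l$ is at least the old score of $k$, and on $\mathcal E$ it is larger by at least $\Delta_s$. By Fatou's lemma and the equilibrium condition,

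$$\pi_l^*\ge\pi_k^*+\Delta_s\Pr(\mathcal E)-2\alpha .$$

For small $\alpha$ this contradicts the choice of $k$. So there are no fixed parties, and by Step 2 there are no shared points. $\square$

**Theorem 3** *There are constants $\beta_0\in(0,\frac1K]$ and $C$, depending only on the rule, with the following property. If $0<\beta\le\beta_0$ and $p\ge\beta^{-K}$, then in every $\beta^K$-equilibrium of the cyclic game the probability $P_0$ that two parties choose the same label is at most $C\beta$.*

**Proof:**
If $\beta_0$ is small enough, then in all such equilibria

$$\Pr\{\operatorname{dist}(\xi_k,\xi_l)<\beta\}\le\frac1{2K^4},\qquad k\ne l. \tag{5.3}$$

Indeed, otherwise there is a weakly convergent sequence of equilibria with $\beta\to0$ which violates (5.3) for one pair $k,l$. Then $\mu_k\otimes\mu_l$ gives positive mass to the diagonal. So $\mu_k$ and $\mu_l$ have a common atom, contrary to Lemma 2.

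Apply Lemma 1 with $\alpha=\beta^{t+1}$ and $\alpha'=\beta^t$ for $t=1,\dots,K-1$. Outside an event of probability at most $5K^2\beta/\Delta_s$, the inequality $g_{i}<\beta^{t+1}$ implies $g_{i-r}<\beta^t$ for all $i$ and all these $t$. In particular,

$$g_i=0\quad\Longrightarrow\quad g_{i-r},\ g_{i-2r},\ \dots,\ g_{i-(K-1)r}<\beta. \tag{5.4}$$

If $r=1$ or $r=K-1$, then by (5.4) one zero gap makes all gaps smaller than $\frac1K$. This is impossible, and so $P_0\le5K^2\beta/\Delta_s$.

If $2\le r\le K-2$, then the gaps $i$ and $i-r$ are bounded by four different parties. Two of them coincide, and the other two are at distance less than $\beta$. For given four parties these two events are independent. By (5.3),

$$P_0\le\frac{5K^2\beta}{\Delta_s}+K^4\cdot P_0\cdot\frac1{2K^4}.$$

Thus we can take $C=10K^2/\Delta_s$. $\square$

## 6 Complexity of non-convex systems

As an intermediate step, we use *random voters*. Such a voter is described by distribution functions $G_a$ on $[0,1]$, $a\in\mathcal A$. These functions are continuous and piecewise linear, with rational data and slopes in $[\frac12,\frac32]$. The utility of party $k$ is drawn from $G_{a_k}$, independently for different parties. So its expected score is

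$$\int_0^1\Psi\big(G_{a_l}(t):l\ne k\big)\,dG_{a_k}(t). \tag{6.1}$$

The next lemma is in the spirit of McGarvey's theorem [15]. It is the only place where the curvature of $\psi$ enters the reduction.

**Lemma 3** *Let $\chi\psi''(t)<0$ for some $t\in(0,1)$. Let $R$ be given in split form with sign $\chi$ and weight $W$, and let $\delta\in(0,1)$ be rational. Then one can construct in polynomial time a weighted family of random voters whose payoffs $\tilde\pi_k$ satisfy*

$$|\tilde\pi_k-V_k-\kappa U_k|\le\kappa\delta\qquad\text{on }\mathcal A^K. \tag{6.2}$$

*Here $V_k$ does not depend on $a_k$, $\kappa>0$, and $1/\kappa$ is bounded by a polynomial in $W/\delta$.*

**Proof:**
Let $h_a$, $a\in\mathcal A$, be piecewise linear functions with Lipschitz constant one, vanishing at $0$ and $1$. For $0<\tau\le\frac12$, consider the *pair* of random voters with $G_a(t)=t\pm\tau h_a(t)$.

On the diagonal, each partial derivative of $\Psi$ equals $\psi'/(K-1)$. Therefore (6.1) is equal to

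$$\int_0^1\Psi\big(G_{a_l}(t):l\ne k\big)dt\ \pm\ \tau\int_0^1\psi\,h'_{a_k}dt\ +\ \frac{\tau^2}{K-1}\sum_{l\ne k}\mathcal B(h_{a_k},h_{a_l})+O(\tau^3), \tag{6.3}$$

where $\mathcal B(h,\hat h)=\int_0^1\psi'\,h'\,\hat h\,dt$. The first term does not depend on $a_k$. The second term cancels in the average over the pair. Integration by parts gives

$$\mathcal B(h,\hat h)+\mathcal B(\hat h,h)=-\int_0^1\psi''\,h\,\hat h\,dt. \tag{6.4}$$

*The symmetric part.* Fix a rational tent function $\varphi_0$ with slopes $\pm1$, supported in an interval where $\chi\psi''<0$. By (6.4), $\chi\mathcal B(\varphi_0,\varphi_0)>0$. For each $\ell$ in (2.1), take the pair with $h_a=d_\ell^{(a)}\varphi_0$ and total weight $\lambda_\ell/|\mathcal B(\varphi_0,\varphi_0)|$. Its weighted matrix $\mathcal B(h_a,h_{a'})$ is exactly $\chi\lambda_\ell d_\ell d_\ell^T$.

*The skew-symmetric part.* For small $\sigma>0$, let

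$$\varphi_1(t)=\big(\sigma-|t-\tfrac12|\big)_+,\qquad \varphi_2(t)=\varphi_1(t+\sigma).$$

Then $\mathcal B(\varphi_1,\varphi_2)=\frac12\psi'(\frac12)\sigma^2+O(\sigma^3)$, where $\psi'(\frac12)>0$. By (6.4), the values $\mathcal B(\varphi_1,\varphi_1)$, $\mathcal B(\varphi_2,\varphi_2)$ and $\mathcal B(\varphi_1,\varphi_2)+\mathcal B(\varphi_2,\varphi_1)$ are $O(\sigma^3)$.

For each entry $S(a,a')>0$, take the pair with $h_a=\varphi_1$, $h_{a'}=\varphi_2$, and all other functions equal to zero. Give it the total weight $S(a,a')/\mathcal B(\varphi_1,\varphi_2)$. The weighted matrices of these pairs add up to $S$, with entrywise error $O(W\sigma)$.

Finally, add a pair of weight one with all $h_a=0$. The sum $T$ of all weights satisfies $1\le T=O(W/\sigma^2)$. Put $\tau=\sigma^3$. By (6.3), up to a term independent of $a_k$, the weighted sum of the scores of party $k$ is

$$\tau^2\big(U_k+O(W\sigma)\big)+O(\tau^3T)=\tau^2\big(U_k+O(W\sigma)\big).$$

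Choose $\sigma$ as a small constant multiple of $\delta/W$, and divide the weights by $T$. We get (6.2) with $\kappa=\tau^2/T$. $\square$

Next we replace the random voters by deterministic ones, using the standard construction of $K$-wise independent variables [14]. Let $p\ge K$ be a prime, and take the menu $\mathbb Z_p\times\mathcal A$. For each random voter $(G_a)$ of weight $w$, and each polynomial $Q$ over $\mathbb Z_p$ of degree less than $K$, create a *seeded voter* of weight $w/p^K$. This voter assigns to position $(j,a)$ the utility $G_a^{-1}(Q(j)/p)$, where $Q(j)\in\{0,\dots,p-1\}$.

**Lemma 4** *If the parties choose positions $(j_k,a_k)$ with distinct labels $j_k$, then the payoff of party $k$ from the seeded voters differs from $\tilde\pi_k(a_1,\dots,a_K)$ by at most $3K^2/p$.*

**Proof:**
For a uniformly random $Q$, the values $Q(j_1),\dots,Q(j_K)$ are independent and uniform. Add to them independent uniform numbers from $[0,1)$. Then the utilities become independent with distributions $G_{a_k}$, and each of them increases by less than $2/p$.

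The ranking stays the same unless two of the new utilities are within $2/p$ of each other. Since their densities are at most $\frac32$, this has probability at most $\binom K2\frac6p$. $\square$

**Theorem 4** *Fix $K\ge2$ and a scoring rule.*

*(a) If the rule is convex, then a symmetric $\epsilon$-equilibrium can be found in time polynomial in the size of the electorate and $\ln\frac1\epsilon$.*

*(b) If the rule is not convex, then finding an $\epsilon$-equilibrium, not necessarily symmetric, is PPAD-complete. This holds even if all voters have equal weights and $1/\epsilon$ is polynomial in the size of the electorate.*

**Proof:**
(a) By Theorem 2, $\Phi$ is convex. It is a maximum of $M$ explicit polynomials, and by (3.1) its Lipschitz constant in the $\ell_1$-norm is at most $K-1$. So it can be minimized on the simplex by the ellipsoid method [13].

(b) The normal form of the game has polynomial size, so the problem is in PPAD. For hardness, take an instance $(R,\delta)$ from Theorem 1. Since $\psi''<0$ somewhere, we can apply Lemma 3 with $\chi=1$ and accuracy $\delta/3$. Put $\delta_1=\kappa\delta/3$. By (6.2), every $\delta_1$-equilibrium for the payoffs $\tilde\pi_k$ is a $\delta$-equilibrium of $\Gamma(R)$.

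Take the constants of Theorem 3 to be rational, and let

$$\beta=\min\Big\{\beta_0,\ \frac{\delta_1}{1+2C+6K^2}\Big\},\qquad \omega=\frac{\beta^K}4,\qquad \epsilon=\beta\omega .$$

Let $p$ be the smallest prime with $p\ge\beta^{-K}$. On the menu $\mathbb Z_p\times\mathcal A$ we use two groups of voters:

- the voters of the cyclic game, who look only at the labels, with total weight $1-\omega$;
- the seeded voters, with total weight $\omega$.

All of them are weak orders, so they have a Euclidean representation. The size of this electorate and $1/\epsilon$ are polynomially bounded.

Consider any $\epsilon$-equilibrium. The seeded voters contribute between $0$ and $\omega$ to each payoff. Hence the distributions of the labels form an equilibrium of the cyclic game with accuracy $(\epsilon+\omega)/(1-\omega)\le\beta^K$. By Theorem 3, the labels are distinct with probability at least $1-C\beta$.

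Let $x_k\in\Delta(\mathcal A)$ be the distribution of the second coordinate of party $k$. Let this party keep its random label and replace the second coordinate by some $a\in\mathcal A$. Its payoff from the cyclic voters does not change. So its normalized payoff from the seeded voters increases by at most $\epsilon/\omega=\beta$.

By Lemma 4, both before and after the deviation, this payoff is within $C\beta+3K^2/p$ of the corresponding expectation of $\tilde\pi_k$. Therefore $(x_1,\dots,x_K)$ is an equilibrium for the payoffs $\tilde\pi_k$ with accuracy

$$\beta+2C\beta+6K^2/p\le\delta_1.$$

This completes the reduction.

To obtain equal weights, round the weights to multiples of $1/N'$, keeping their sum, with total error at most $\epsilon/4$. A polynomial $N'$ suffices. Replace each voter by the corresponding number of copies, and ask for an $\frac\epsilon2$-equilibrium. $\square$

Let us make two comments on the assumptions of part (b).

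1. **Soft voters.** Hardness persists for the Logit voters of [18], who rank the parties by the values $-\|v_i-a_k\|_2$ perturbed by independent Gumbel noise of scale $\mu>0$. In our representation, unequal distances from a voter differ by an inverse polynomial, and the noise breaks ties uniformly. So for a suitable inverse-polynomial $\mu$, all payoffs change by less than a quarter of the required accuracy.

2. **Accuracy.** For constant $\epsilon$, all rules are tractable. Draw $T$ positions from a symmetric equilibrium. By the Dvoretzky–Kiefer–Wolfowitz inequality, for each voter the expected largest error in the arguments of $\psi$ in (4.1) is $O(T^{-1/2})$. Hence some empirical distribution with $T=O(\epsilon^{-2})$ is an $\epsilon$-equilibrium, and it can be found by enumeration. For two parties, approximate equilibria of constant support were obtained in [6].

## 7 Parties with core values

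In [18], core values are the source of convexity. For competing parties, a hard restriction of this kind has the opposite effect. Let party $k$ be allowed to choose only from its own menu $\mathcal A_k\subseteq\mathcal A$. In the representation of Section 3, this menu consists of the positions nearest to the *core value* $c_k=\sum_{a\in\mathcal A_k}e_a$.

**Theorem 5** *Fix a scoring rule, and let the menus $\mathcal A_1,\dots,\mathcal A_K$ be a part of the input. For the Borda count, an exact equilibrium can be found in polynomial time. For every other rule, finding an $\epsilon$-equilibrium with inverse-polynomial $\epsilon$ is PPAD-complete.*

**Proof:**
The Borda score of a party is proportional to the number of rivals ranked below it. So the game is a sum of pairwise constant-sum games, and such games are solved by linear programming [11].

For any other rule, (3.2) shows that $\chi\psi''<0$ somewhere for some $\chi\in\{-1,1\}$. Take a bimatrix game $(A_1,A_2)$ from (H2), with rows $\mathcal A_1$ and columns $\mathcal A_2$. Give each party $k\ge3$ a single new position. For $a\in\mathcal A_1$ and $a'\in\mathcal A_2$, include in (2.1) the term

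$$\lambda=\tfrac12(A_1+A_2)(a,a'),\qquad d=e_a+\chi e_{a'},$$

and set $S(a,a')=-S(a',a)=\frac12(A_1-A_2)(a,a')$. All other entries of $S$ are zero.

Then $R(a,a')=A_1(a,a')$ and $R(a',a)=A_2(a,a')$. On the product of the menus, we get $U_1=A_1/(K-1)$ and $U_2=A_2/(K-1)$. Apply Lemmas 3 and 4 with $\delta=\frac1{5nK}$ and a prime $p\ge3K^2/(\kappa\delta)$ of polynomial magnitude. Give party $k$ the menu $\{k\}\times\mathcal A_k$, so that the labels are always distinct.

Up to a term independent of its own choice, the payoff of party $k$ is now within $2\kappa\delta$ of $\kappa U_k$. Therefore any $\kappa\delta$-equilibrium gives an equilibrium of the bimatrix game with accuracy $5\delta(K-1)\le\frac1n$. Membership in PPAD follows as in Theorem 4. $\square$

In particular, for $K\ge3$ plurality is tractable with a common menu and PPAD-complete with individual menus. Our reductions use a dimension which grows with the input. We do not know whether Theorems 4(b) and 5 remain valid in a fixed dimension.
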